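\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Convergence Rate of Sparse Sliced Inverse Regression via Random Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the upper bounds of Zhang, Wu and Chen (2023) for sparse sliced inverse regression via random projection. One argument covers isotropic and general covariance. It combines Weyl's inequality, a formula for the law of the selected projection, and a binomial tail bound. It also lowers the sufficient number of groups of projections from order $p^2\log p$ to order $p\log p$. The hypotheses for general covariance depend on how the covariates are ordered. We take them as the original proof uses them, with reordering allowed, and we show that the theorem is false if they are imposed for one ordering only.
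\end{abstract}

\section{Introduction}

Sliced Inverse Regression (SIR) \citep{li} looks for a few linear combinations of a predictor $X\in\R^p$ that carry all its information about a response $Y$. When $p$ exceeds the sample size $n$, one usually assumes that these combinations involve at most $s$ covariates. Estimators and rates for this sparse problem were obtained by \citet{lin} and \citet{tan}, among others.

\citet{zwc}, referred to below as ZWC, introduced Sparse SIR via Random Projection (SSIRvRP). The method draws $A$ groups of random subsets of the covariates, keeps the best subset of each group, scores the covariates, and refits SIR on the $l$ with the highest scores. Their main result is an error bound of order $\sqrt{l\log(p)/n}$. It is their Theorem 1 for isotropic covariance and their Theorem 2 for general covariance.

In this paper we prove both bounds by one argument, which is simpler in three places. First, the matrix that defines the scores is the whitened sample kernel matrix with its eigenvalues lowered by at most the noise level. Weyl's inequality therefore controls the scores, and no perturbation lemma for weighted eigenvectors is needed. Second, the law of the best subset of a group has a one-line formula, which replaces a counting argument on tuples of subsets. Third, we bound the number of times a covariate is selected, which is binomial. This removes the expected scores and the upper bound on active scores from the proof, and it improves the exponent of the failure probability from order $A/p^2$ to order at least $A/p$.

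One point in the statement needs care. The assumptions of Theorem 2 of ZWC involve a Cholesky factor, and so an ordering of the covariates. Their proof changes the ordering from subset to subset and applies the assumptions in each new ordering. We prove the theorem under this reading. Under the other reading, with one fixed ordering, we show that it is false.

\medskip\noindent{\bf Related literature}.
The closest earlier argument is that of \citet{gws} for sparse principal component analysis, which ZWC adapt. We know of no shorter one. We keep its plan of separating active from inactive scores, its idea of exchanging an inactive index for an active one, and its counting bound on inclusion probabilities. The Cholesky reduction and the second identity in \eqref{eq:gain} come from ZWC. Selection counts are the statistic used in the screening method of \citet{tf}. Our concentration lemma is the usual net argument, and our bound for the refitting step is the elementary low-rank case of the theorem of \citet{dk}. \citet{kstz} give counterexamples to other combinatorial methods for sparse principal components under general covariance. No lemma of ZWC or of \citet{gws} is assumed here.

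\medskip\noindent{\bf Notation}.
Let $[p]=\{1,\ldots,p\}$, let $\cS_m$ be the family of $m$-element subsets of $[p]$, and put $r_m=\sqrt{m\log(p)/n}$. Submatrices and entries are written $U^{(S,S')}$ and $U^{(i,j)}$, and $\supp(U)$ is the set of nonzero rows of $U$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_{\rm F}$, and $\preceq$ is the positive semidefinite order. The coordinate vectors are $e_j$, and $\E_n$ is the sample mean.

\medskip\noindent{\bf Organization of the paper}.
Section 2 describes the estimator. Section 3 states the two bounds and the counterexample, and Section 4 comments on them. The proofs are in the Appendix.

\section{Method}

\subsection{Sparse SIR revisited}

Let $\tilde Y\in[H]$ be the label of the slice containing $Y$, and let $p_{\min}=\min_h\PP(\tilde Y=h)>0$. Assume that $\Sigma=\Cov(X)$ is positive definite and that $\Gamma=\Cov\{\E(X\mid\tilde Y)\}$ has rank $d$. Let $\lambda_1\ge\cdots\ge\lambda_d>0$ be the nonzero generalized eigenvalues of $(\Gamma,\Sigma)$, and let $\beta\in\R^{p\times d}$ hold the corresponding eigenvectors. With $\Lambda=\diag(\lambda_1,\ldots,\lambda_d)$,
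\begin{equation}\label{eq:model}
\beta^\top\Sigma\beta=I_d,\qquad \Gamma=\Sigma\beta\Lambda\beta^\top\Sigma .
\end{equation}
The active set $\cA=\supp(\beta)$ has at most $s$ elements.

From $n$ independent copies of $(X,\tilde Y)$, form the sample covariance $\wh\Sigma$, with divisor $n$, and
\[
\wh\Gamma=\sum_{h=1}^H\hat p_h(\bar X_h-\E_nX)(\bar X_h-\E_nX)^\top ,
\]
where $\hat p_h$ and $\bar X_h$ are the sample proportion and sample mean of slice $h$. The decomposition of variance gives $0\preceq\Gamma\preceq\Sigma$ and $0\preceq\wh\Gamma\preceq\wh\Sigma$. In particular $\lambda_1\le1$.

\subsection{The random projection estimator}

For $S\subseteq[p]$, let $\hat\lambda_1(S)\ge\hat\lambda_2(S)\ge\cdots$ be the generalized eigenvalues of $(\wh\Gamma^{(S,S)},\wh\Sigma^{(S,S)})$. Let $\hat v_i(S)$ be corresponding $\wh\Sigma^{(S,S)}$-orthonormal eigenvectors, extended by zeros to $\R^p$, and put $\wh\beta_S=(\hat v_1(S),\ldots,\hat v_d(S))$. For $|S|>d$ define the criterion and the scores
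\[
\hat f(S)=\sum_{i=1}^d\hat\lambda_i(S),\qquad
\hat w_j(S)=\sum_{i=1}^d\{\hat\lambda_i(S)-\hat\lambda_{d+1}(S)\}\{\hat v_i^{(j)}(S)\}^2 .
\]
Thus $\hat w_j(S)\ge0$, with equality if $j\notin S$. For a singular block, any convention that returns a matrix $\wh\beta_S$ of rank $d$ will do. Given positive integers $A,B$ and $k,l\in[p]$, Algorithm 1 of ZWC is as follows.
\begin{enumerate}
\item Draw $S_{a,b}$, for $a\in[A]$ and $b\in[B]$, uniformly from $\cS_k$, independently of each other and of the data.
\item Let $S_a^*$ be the first of $S_{a,1},\ldots,S_{a,B}$ at which $\hat f$ is largest.
\item Let $\hat S$ index the $l$ largest of the averages $\bar w_j=A^{-1}\sum_{a=1}^A\hat w_j(S_a^*)$. Return $\wh\beta=\wh\beta_{\hat S}$.
\end{enumerate}

\section{Theoretical analysis}

\subsection{Upper bound for isotropic covariance}

For $\mu\ge1$, let $\Theta_{p,d,s}(\mu)$ consist of the $p\times d$ matrices with orthonormal columns and at most $s$ nonzero rows, in which the norms of any two nonzero rows have ratio at most $\mu$. We keep the labels of ZWC for the assumptions.
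\begin{description}
\item[(A1)] $\lambda\le\lambda_d\le\lambda_1\le\kappa\lambda$ for constants $\lambda>0$ and $\kappa>1$.
\item[(A2)] $\beta\in\Theta_{p,d,s}(\mu)$.
\end{description}
Let $D(\wh\beta,\beta)$ be the Euclidean norm of the vector of sines of the principal angles between the two column spaces.

\begin{theorem}\label{thm:iso}
Let $\Sigma=I_p$, let $X$ be Gaussian given each value of $\tilde Y$, and assume {\rm(A1)} and {\rm(A2)}. There is a constant $K$, depending only on $H$ and $p_{\min}$, with the following property. If $k\ge\max\{d+1,s\}$, $l\ge s$ and $16Kr_k\le\lambda_d/(s\mu^2)$, then
\[
\PP\bigg\{D(\wh\beta,\beta)\le2K\sqrt{\frac{dl\log p}{n\lambda_d^2}}\bigg\}
\ge1-2p^{-3}-p\exp\bigg\{-\frac{A(k-s+1)}{10p}\bigg\}.
\]
The same holds if the algorithm is run with $I_p$ in place of $\wh\Sigma$.
\end{theorem}

The proof in ZWC also absorbs the slice probabilities into its constants.

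\subsection{Upper bound for general covariance}

Given an ordering of the covariates, let $\Sigma=LL^\top$ be the Cholesky decomposition and put
\[
\gamma=L^\top\beta,\qquad M=L^{-1}\Gamma L^{-\top}=\gamma\Lambda\gamma^\top .
\]
Rows and columns keep the labels of their covariates when the ordering changes.

Call a set $S$ \emph{$\varepsilon$-accurate} if there are invertible square matrices $L_S$ and $\wh L_S$ with $\Sigma^{(S,S)}=L_SL_S^\top$ and $\wh\Sigma^{(S,S)}=\wh L_S\wh L_S^\top$ such that
\[
\|\wh L_S-L_S\|\le\varepsilon,\qquad\|\wh M_S-M_S\|\le\varepsilon ,
\]
where $M_S=L_S^{-1}\Gamma^{(S,S)}L_S^{-\top}$ and $\wh M_S=\wh L_S^{-1}\wh\Gamma^{(S,S)}\wh L_S^{-\top}$.
\begin{description}
\item[(A1$'$)] The eigenvalues $\theta_1\ge\cdots\ge\theta_p$ of $\Sigma$ lie in $[\theta,\iota\theta]$ for constants $\theta>0$ and $\iota>1$.
\item[(A2$'$)] In every ordering, $\gamma\in\Theta_{p,d,s}(\mu)$ and $\supp(\gamma)=\cA$.
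\item[(A3)] There are constants $K,c_1,c_2>0$ such that for each $m\in\{k,l\}$, with probability at least $1-c_1p^{-c_2}$, every $S\in\cS_m$ is $Kr_m$-accurate.
\item[(A4)] For a constant $\tau\in(0,1]$, every ordering and every $j$ satisfy $\tau\le(L^{(j,j)})^{-2}\le\tau^{-1}$.
\end{description}

\begin{remark}\label{rem:order}
ZWC write ``any ordering'' only in (A4). They introduce $\gamma$ with the active covariates placed first, and they state (A3) for the $(S,S)$ blocks of $\wh L-L$ and $\wh M-M$, where $\wh L$ and $\wh M$ are the sample versions of $L$ and $M$. Their proof, through their Lemma 2, then moves each set $S$ to the front. In that ordering it uses (A3), the vanishing of $\gamma$ outside $\cA$, and the lower bound on the rows of $\gamma$ in $\cA$. This is (A2$'$) and (A3) as stated above, with Cholesky factors for $L_S$ and $\wh L_S$. When $p\ge n$ the full matrix $\wh M$ does not exist, so only the blockwise form of (A3) is meaningful.
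\end{remark}

\begin{theorem}\label{thm:gen}
Assume {\rm(A1)}, {\rm(A1$'$)}, {\rm(A2$'$)}, {\rm(A3)} and {\rm(A4)}, and put $C_0=1+8\theta^{-1}+6\theta^{-3/2}$. If $k\ge\max\{d+1,s\}$, $l\ge s$, $K\max\{r_k,r_l\}\le\sqrt{\theta_p}/2$ and
\begin{equation}\label{eq:n}
8C_0Kr_k\le\frac{\tau\lambda_d}{s\mu^2},
\end{equation}
then
\[
\PP\bigg\{\|\wh\beta\wh\beta^\top-\beta\beta^\top\|_{\rm F}\le C_0K\sqrt{\frac{2dl\log p}{n\lambda_d^2}}\bigg\}
\ge1-2c_1p^{-c_2}-p\exp\bigg\{-\frac{A(k-s+1)}{10p}\bigg\}.
\]
\end{theorem}

This gives Theorem 2 of ZWC with their constants equal to $C=8C_0K$, $C'=C_0K\sqrt{2d}/\lambda$ and $c'=2c_1$. Indeed, they assume $K\max\{r_k,r_l\}\le\theta_p/(6\sqrt{\theta_1})$, which is at most $\sqrt{\theta_p}/6$, and their exponent is smaller than ours:
\[
\frac{A\tau^4\lambda_d^2}{50p^2\mu^8\lambda_1^2}\le\frac{A}{50p^2}<\frac{A(k-s+1)}{10p}.
\]
The same comparison with $\tau=1$ shows that Theorem \ref{thm:iso} contains their Theorem 1.

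\subsection{A counterexample for a single ordering}

The next result shows that the reading in Remark \ref{rem:order} cannot be replaced by one with a fixed ordering.

\begin{theorem}\label{thm:ex}
Fix $B$, and let $d=s=l=1$ and $k=H=2$. For every sufficiently large $p$ there is a model with Gaussian $X$ and $\cA=\{1\}$ that has the following properties, with absolute constants in all the assumptions.
\begin{enumerate}
\item[\rm(i)] {\rm(A1)}, {\rm(A1$'$)} and {\rm(A4)} hold, and in the natural ordering $\gamma=e_1\in\Theta_{p,1,1}(1)$.
\item[\rm(ii)] For all large $n$, {\rm(A3)} holds with $c_1=1$ and $c_2=3$. Its fixed-order form also holds: in the natural ordering, for each $m\in[p]$,
\[
\PP\Big[\max_{S\in\cS_m}\max\big\{\|(\wh L-L)^{(S,S)}\|,\|(\wh M-M)^{(S,S)}\|\big\}\le Kr_m\Big]\ge1-p^{-3}.
\]
\item[\rm(iii)] $\PP\{\|\wh\beta\wh\beta^\top-\beta\beta^\top\|_{\rm F}\ge1\}\to1$ as $n,A\to\infty$.
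\end{enumerate}
\end{theorem}

For large $n$ this model meets every hypothesis of the single-ordering version of Theorem 2 of ZWC. That version would bound the error by $C'r_1$ with probability at least $1-c'p^{-3}-o(1)$ as $n,A\to\infty$. This contradicts (iii) as soon as $c'p^{-3}<1$.

\section{Discussion}

The proof uses two properties of the projected eigenproblems. Exchanging an inactive covariate for an active one does not lower the criterion, and active covariates in a subset score at least three times as much as inactive ones. Given these, $A\ge40p\log(p)/(k-s+1)$ groups make the last term of both probability bounds at most $p^{-3}$, for every $B$. For $k\ge2s$ this is of order $(p/k)\log p$, and at least $p/k$ subsets of size $k$ are needed just to cover the covariates.

Assumption (A2$'$) is restrictive: placing an inactive covariate first shows that it must be uncorrelated with $\beta^\top X$. The proof needs only the weaker condition \eqref{eq:sep} below, which tolerates small correlations. Theorem \ref{thm:ex} shows that large ones can defeat the algorithm. The minimax lower bound and the reweighted algorithm of ZWC are separate matters and are not treated here.

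\section{Appendix}

We use the following textbook facts.
\begin{description}
\item[(F1)] The ordered eigenvalues of symmetric matrices $N$ and $N'$ differ by at most $\|N-N'\|$ (Weyl). Orthogonal projectors $P$ and $P'$ of equal rank satisfy $\|P-P'\|=\|(I-P')P\|$. See \citet{ss}.
\item[(F2)] A binomial variable $N$ with mean $\nu$ satisfies $\PP(N\le\nu/2)\le e^{-\nu/10}$ and $\PP(N\ge3\nu/2)\le e^{-\nu/10}$ \citep[Theorem 2.1]{jlr}.
\item[(F3)] If $\E e^{|\xi|/b}\le2$, then $\PP(|\E_n\xi-\E\xi|>t)\le2e^{-cnt^2}$ for $0<t\le1$, where $c>0$ depends only on $b$ \citep[Section 2.8]{v}.
\item[(F4)] There is a set of at most $9^m$ unit vectors in $\R^m$ such that every $m\times m$ matrix $G$ has $\|G\|\le2\max_{u,v}u^\top Gv$, and every symmetric one has $\|G\|\le2\max_v|v^\top Gv|$, with $u,v$ ranging over this set \citep[Sections 4.2 and 4.4]{v}.
\end{description}

\subsection{Proof of Theorem \ref{thm:iso}}

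We deduce the result from Theorem \ref{thm:gen}. Assumption (A3) is supplied by the following lemma, proved in Section \ref{sec:aux}.

\begin{lemma}\label{lem:conc}
Let $p\ge2$. Suppose that $\E e^{Z^2/\sigma^2}\le2$ for every $Z=u^\top(X-\E X)$ of variance one. There is a constant $K_0$, depending only on $\sigma$, $H$, $p_{\min}$ and an upper bound for $\theta_1$, such that if $K_0r_m\le1$, then with probability at least $1-p^{-3}$ every $S\in\cS_m$ is $K_0r_m$-accurate. This remains true with $\Sigma$ in place of $\wh\Sigma$.
\end{lemma}

In a Gaussian slice, such a $Z$ has the form $a+bg$ with $g$ standard normal, and $a^2+b^2\le1/p_{\min}$ because $\E Z^2=1$. Hence $\E e^{p_{\min}Z^2/4}\le\E e^{(1+g^2)/4}=\sqrt2\,e^{1/4}<2$, and the lemma applies. Take $K=11K_0$.

If $K_0r_l>1/2$, the claimed bound exceeds $\sqrt d$, the largest possible value of $D$. Otherwise apply Theorem \ref{thm:gen} with the constant $K_0$ in (A3). Here $L=I_p$ and $\gamma=\beta$ in every ordering, so $\theta=\tau=1$ and $C_0=15$. The conditions on $r_k$ follow from $176K_0r_k\le\lambda_d/(s\mu^2)\le1$. Let $Q$ project onto the orthogonal complement of the columns of $\wh\beta$. With the stated probability,
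\[
D(\wh\beta,\beta)=\|Q\beta\beta^\top\|_{\rm F}=\|Q(\beta\beta^\top-\wh\beta\wh\beta^\top)\|_{\rm F}
\le\frac{15\sqrt{2d}\,K_0r_l}{\lambda_d}\le\frac{2K\sqrt d\,r_l}{\lambda_d}.
\]
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:gen}}

For any square factor $L_S$ of $\Sigma^{(S,S)}$ and any $j\in S$, put
\[
f(S)=\tr M_S,\qquad w_j(S)=(L_S^{-\top}M_SL_S^{-1})^{(j,j)}.
\]
These are the trace of $(\Sigma^{(S,S)})^{-1}\Gamma^{(S,S)}$ and a diagonal entry of $(\Sigma^{(S,S)})^{-1}\Gamma^{(S,S)}(\Sigma^{(S,S)})^{-1}$. They therefore depend neither on the factor nor on the ordering. The next lemma is deterministic and is proved in Section \ref{sec:aux}.

\begin{lemma}\label{lem:pert}
Assume {\rm(A1$'$)}, and let $S$ be $\varepsilon$-accurate with $\varepsilon\le\sqrt{\theta_p}/2$.
\begin{enumerate}
\item[\rm(a)] If $|S|>d$, then $|\hat f(S)-f(S)|\le d\varepsilon$ and $|\hat w_j(S)-w_j(S)|\le C_0\varepsilon$ for $j\in S$.
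\item[\rm(b)] If $S\supseteq\cA$, then $\|\wh\beta_S\wh\beta_S^\top-\beta\beta^\top\|_{\rm F}\le C_0\sqrt{2d}\,\varepsilon/\lambda_d$.
\end{enumerate}
\end{lemma}

Condition on data for which both events in (A3) occur. Such data have probability at least $1-2c_1p^{-c_2}$. By Lemma \ref{lem:pert}(b), it is enough to show that $\cA\subseteq\hat S$ except with probability $p\exp\{-A(k-s+1)/(10p)\}$.

\medskip\noindent\underline{\it Step {\rm(i)}: one subset.}
Let $T\in\cS_{k-1}$, $j\notin T$ and $S=T\cup\{j\}$. Order the covariates with $T$ first and $j$ next. Since $L$ is lower triangular, its leading blocks can serve as $L_T$ and $L_S$, and then $M_T$ and $M_S$ are the leading blocks of $M$. The last column of $L_S^{-1}$ is $e_j/L^{(j,j)}$. Hence
\begin{equation}\label{eq:gain}
\Delta_j(T):=f(S)-f(T)=M^{(j,j)},\qquad w_j(S)=(L^{(j,j)})^{-2}\Delta_j(T).
\end{equation}
Since $\|\gamma\|_{\rm F}^2=d$, Assumption (A2$'$) gives $\|\gamma^{(j,\cdot)}\|^2\ge d/(s\mu^2)$ for $j\in\cA$. Put $\rho=d\lambda_d/(s\mu^2)$. From $M=\gamma\Lambda\gamma^\top$ we get
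\begin{equation}\label{eq:sep}
\Delta_j(T)\ge\rho\quad(j\in\cA),\qquad\Delta_j(T)\le\tau^2\rho/8\quad(j\notin\cA).
\end{equation}
In the second case $\Delta_j(T)$ is in fact zero. This is our only use of (A2$'$).

By \eqref{eq:n}, both errors in Lemma \ref{lem:pert}(a) are at most $\tau\rho/8$ on $\cS_k$. With $\eta=\tau\rho/4$, it follows from \eqref{eq:gain}, \eqref{eq:sep} and (A4) that every $S\in\cS_k$ satisfies
\begin{equation}\label{eq:score}
\hat w_j(S)\ge3\eta\quad(j\in S\cap\cA),\qquad\hat w_{j'}(S)\le\eta\quad(j'\in S\setminus\cA).
\end{equation}
Also, for $j\in\cA$, $j'\notin\cA$ and $T\in\cS_{k-1}$ containing neither,
\begin{equation}\label{eq:swap}
\hat f(T\cup\{j\})-\hat f(T\cup\{j'\})\ge\Delta_j(T)-\Delta_{j'}(T)-\rho/4>0 .
\end{equation}

\medskip\noindent\underline{\it Step {\rm(ii)}: one group.}
Let $U$ be uniform on $\cS_k$. Summing over the position of the selected subset gives
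\[
\pi(S):=\PP(S_a^*=S)=\binom pk^{-1}\sum_{b=1}^B\PP\{\hat f(U)<\hat f(S)\}^{b-1}\,\PP\{\hat f(U)\le\hat f(S)\}^{B-b},
\]
with $0^0=1$. This is a nondecreasing function of $\hat f(S)$. Put $q_j=\PP(j\in S_a^*)$. For $j\in\cA$ and $j'\notin\cA$, summing over the sets $T$ in \eqref{eq:swap} gives
\[
q_j-q_{j'}=\sum_T\big[\pi(T\cup\{j\})-\pi(T\cup\{j'\})\big]\ge0 .
\]
Let $q=\min_{j\in\cA}q_j$. Then $q_{j'}\le q$ for all $j'\notin\cA$, so at most $s-1$ indices have $q_j>q$. Therefore $k=\sum_jq_j\le s-1+pq$, that is, $q\ge(k-s+1)/p$.

\medskip\noindent\underline{\it Step {\rm(iii)}: all groups.}
The count $N_j=|\{a:j\in S_a^*\}|$ is binomial with parameters $A$ and $q_j$. Binomial laws increase stochastically with the success probability. So by (F2), outside an event of probability $pe^{-Aq/10}$, we have $N_j>Aq/2$ for all $j\in\cA$ and $N_{j'}<3Aq/2$ for all $j'\notin\cA$. Then \eqref{eq:score} gives
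\[
A\bar w_j\ge3\eta N_j>\eta N_{j'}\ge A\bar w_{j'}\qquad(j\in\cA,\ j'\notin\cA).
\]
As $l\ge s$, it follows that $\cA\subseteq\hat S$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:ex}}

Let $Z$ be standard normal in $\R^p$. Put $X_2=(Z_1+Z_2)/4$ and $X_j=Z_j$ for $j\ne2$. Let $Y=X_1$, with slices $(-\infty,0]$ and $(0,\infty)$. In the natural ordering $X=LZ$, so
\[
M=\lambda_1e_1e_1^\top,\qquad\lambda_1=2/\pi,\qquad\beta=\gamma=e_1 .
\]

\noindent\underline{\it Part {\rm(i)}.}
The leading $2\times2$ block of $\Sigma$ has trace $9/8$ and determinant $1/16$, so all eigenvalues of $\Sigma$ lie in $[1/18,9/8]$. In any ordering, $(L^{(j,j)})^2$ is the variance of $X_j$ given its predecessors, which is $1$, $1/2$, $1/8$ or $1/16$. Thus (A4) holds with $\tau=1/16$.

\medskip\noindent\underline{\it Part {\rm(ii)}.}
Lemma \ref{lem:conc} gives (A3). For the fixed-order form, keep $p$ fixed and let $n\to\infty$. Let $\wh L_Z$ be the Cholesky factor of the sample covariance of $Z$. Put $\hat g=\sqrt{\hat p_1\hat p_2}\,(\bar Z_2-\bar Z_1)$, where $\bar Z_h$ is the mean vector of slice $h$, and $g=\sqrt{\lambda_1}\,e_1$. Then
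\[
\wh L=L\wh L_Z,\qquad\wh M=(\wh L_Z^{-1}\hat g)(\wh L_Z^{-1}\hat g)^\top .
\]
By the central limit theorem and the delta method, $\sqrt n(\wh L_Z-I,\hat g-g)$ converges in law to a centered Gaussian pair $(\Phi,\xi)$. The derivative of the Cholesky map at $I$ takes the lower triangle and halves the diagonal, so $\Phi$ has independent entries of variance at most one. Given the first coordinates of the sample, the other coordinates of $\sqrt n\,\hat g$ are independent standard normal variables when both slices are nonempty. Hence $\Cov(\xi)=\diag(v_0,1,\ldots,1)$ for an absolute constant $v_0$.

It follows that $\sqrt n(\wh L-L)$ and $\sqrt n(\wh M-M)$ converge in law to $L\Phi$ and $g\zeta^\top+\zeta g^\top$, where $\zeta=\xi-\Phi g$. If $G$ is either limit and $u,v$ are unit vectors, then $u^\top Gv$ is centered Gaussian with variance at most an absolute constant $V$. By (F4),
\[
\PP\Big\{\max_{S\in\cS_m}\|G^{(S,S)}\|\ge K\sqrt{m\log p}\Big\}\le(81p)^mp^{-K^2m/(8V)}\le p^{-3}/4
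\]
for a large absolute constant $K$. The event is closed, so the portmanteau theorem gives (ii) for all large $n$.

\medskip\noindent\underline{\it Part {\rm(iii)}.}
We have $\Gamma=\lambda_1xx^\top$ with $x=(1,1/4,0,\ldots,0)^\top$, and $\Sigma^{(2,2)}=1/8$. For a pair $S$, direct calculation gives
\[
\begin{array}{lll}
f(S)=\lambda_1,& w_1(S)=\lambda_1,&\text{if }1\in S,\\
f(S)=\lambda_1/2,& w_2(S)=4\lambda_1,&\text{if }2\in S\text{ and }1\notin S,\\
f(S)=0,&&\text{otherwise.}
\end{array}
\]
By the law of large numbers, for any $\varepsilon>0$ all pairs are $\varepsilon$-accurate with probability tending to one. For small $\varepsilon$, Lemma \ref{lem:pert}(a) then shows that $\hat w_1(S)\le2\lambda_1$ for all pairs. It also shows that pairs of the second type have $\hat w_2(S)\ge3\lambda_1$ and a larger criterion than all pairs of the third type.

Let $F_1$ be the fraction of groups in which some pair contains $1$. Let $F_2$ be the fraction in which no pair contains $1$ and some pair contains $2$. On the above event, $\bar w_1\le2\lambda_1F_1$ and $\bar w_2\ge3\lambda_1F_2$. The fractions do not depend on the data, and as $A\to\infty$ they converge in probability to
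\[
1-\Big(1-\frac2p\Big)^B\qquad\text{and}\qquad\Big(1-\frac2p\Big)^B\Big\{1-\Big(1-\frac2{p-1}\Big)^B\Big\}.
\]
The ratio of the second limit to the first is at least $(1-2/p)^B$, which exceeds $2/3$ when $p>6B$. Hence $\bar w_2>\bar w_1$ with probability tending to one. Since $l=1$, this forces $1\notin\hat S$, and the $(1,1)$ entry of $\beta\beta^\top-\wh\beta\wh\beta^\top$ equals one. \hfill$\Box$

\subsection{Proof of auxiliary lemmas}\label{sec:aux}

\subsubsection{Proof of Lemma \ref{lem:conc}}

Fix $u$ with $u^\top\Sigma u=1$, and put $Z=u^\top(X-\E X)$ and $J_h=\mathbf 1\{\tilde Y=h\}$. Then
\[
u^\top\wh\Sigma u=\E_nZ^2-(\E_nZ)^2,\qquad
u^\top\wh\Gamma u=\sum_{h=1}^H\frac{\{\E_n(ZJ_h)\}^2}{\E_nJ_h}-(\E_nZ)^2,
\]
and the same formulas with $\E$ give $u^\top\Sigma u$ and $u^\top\Gamma u$. Let $0<t\le p_{\min}/2$. By (F3), except with probability $(4H+4)e^{-cnt^2}$, each of these $2H+2$ sample means is within $t$ of its expectation. The expectations lie in $[-1,1]$, and the denominators are then at least $p_{\min}/2$. So both quadratic forms are within $Ct$ of their population values, where $C$ depends only on $H$ and $p_{\min}$.

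For $S\in\cS_m$ put $L_S=(\Sigma^{(S,S)})^{1/2}$, $G=L_S^{-1}\wh\Sigma^{(S,S)}L_S^{-1}$ and $N=L_S^{-1}\wh\Gamma^{(S,S)}L_S^{-1}$. Apply the preceding bound to $u=L_S^{-1}v$, extended by zeros, for every $S$ and every $v$ in the set of (F4). Take $t=C_1r_m$, with $C_1=C_1(\sigma,H)$ so large that $(4H+4)(9p)^mp^{-cC_1^2m}\le p^{-3}$. With probability at least $1-p^{-3}$, all $S\in\cS_m$ satisfy
\[
\|G-I\|\le\delta,\qquad\|N-M_S\|\le\delta,\qquad\text{where }\delta=2CC_1r_m .
\]
For $K_0$ large enough, the condition $K_0r_m\le1$ ensures that $t\le p_{\min}/2$ and $\delta\le1/2$.

Set $\wh L_S=L_SG^{1/2}$. Since $\|G^{1/2}-I\|\le\delta$, we have $\|\wh L_S-L_S\|\le\sqrt{\theta_1}\,\delta$. Moreover $N=G^{1/2}\wh M_SG^{1/2}$, and $\|\wh M_S\|\le1$ because $\wh\Gamma\preceq\wh\Sigma$. Thus $\|N-\wh M_S\|\le3\delta$ and $\|\wh M_S-M_S\|\le4\delta$. Enlarging $K_0$ proves the lemma. If $\Sigma$ replaces $\wh\Sigma$, the same argument applies with $\wh L_S=L_S$ and $\wh M_S=N$. \hfill$\Box$

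\subsubsection{Proof of Lemma \ref{lem:pert}}

Put $R=L_S^{-1}$ and $\wh R=\wh L_S^{-1}$. The smallest singular values of $L_S$ and $\wh L_S$ are at least $\sqrt{\theta_p}$ and $\sqrt{\theta_p}/2$. So $\|R\|\le\theta^{-1/2}$, $\|\wh R\|\le2\theta^{-1/2}$ and $\|\wh R-R\|=\|\wh R(L_S-\wh L_S)R\|\le2\varepsilon/\theta$. For any $\wh N$ and any $N$ with $\|N\|\le1$, it follows that
\begin{align}
\|\wh R^\top\wh N\wh R-R^\top NR\|&\le\|\wh R\|^2\|\wh N-N\|+(\|\wh R\|+\|R\|)\|\wh R-R\|\notag\\
&\le4\theta^{-1}\|\wh N-N\|+6\theta^{-3/2}\varepsilon .\label{eq:back}
\end{align}
The matrix $\wh M_S$ has eigenvalues $\hat\lambda_i=\hat\lambda_i(S)$ and orthonormal eigenvectors $\hat u_i$ such that $\hat v_i(S)=\wh R^\top\hat u_i$ on $S$. The matrix $M_S$ has rank at most $d$, and $0\preceq M_S\preceq I$. Weyl's inequality gives $|\hat f(S)-f(S)|\le d\varepsilon$, and $0\le\hat\lambda_i\le\varepsilon$ for $i>d$.

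(a) Let $\wh N=\sum_{i\le d}(\hat\lambda_i-\hat\lambda_{d+1})\hat u_i\hat u_i^\top$, so that the scores form the diagonal of $\wh R^\top\wh N\wh R$. The eigenvalues of $\wh M_S-\wh N$ are $\min\{\hat\lambda_i,\hat\lambda_{d+1}\}\in[0,\varepsilon]$. Hence $\|\wh N-M_S\|\le2\varepsilon$, and \eqref{eq:back} with $N=M_S$ proves the claim.

(b) As $S\supseteq\cA$, \eqref{eq:model} gives $M_S=U\Lambda U^\top$, where $U=L_S^\top\beta^{(S,\cdot)}$ has orthonormal columns. Put $P=UU^\top$ and $\wh P=\sum_{i\le d}\hat u_i\hat u_i^\top$. By (F1) and $P=M_SU\Lambda^{-1}U^\top$,
\[
\lambda_d\|\wh P-P\|=\lambda_d\|(I-\wh P)P\|\le\|(I-\wh P)M_S\|\le\|(I-\wh P)\wh M_S\|+\varepsilon\le2\varepsilon .
\]
The matrix $\wh\beta_S\wh\beta_S^\top-\beta\beta^\top$ equals $\wh R^\top\wh P\wh R-R^\top PR$ on $S\times S$ and vanishes elsewhere. By \eqref{eq:back} and $\lambda_d\le1$, its operator norm is at most $C_0\varepsilon/\lambda_d$. Its rank is at most $2d$, which gives the Frobenius bound. \hfill$\Box$

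\end{document}
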